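# The Sample Complexity of Preventing Polarization

Claude

*Autonomous unpublished manuscript*

Haghtalab, Jackson and Procaccia showed that agents who pay for the complexity of their hypotheses can become polarized while learning from a common distribution. They also showed that a perturbation of size $\alpha$ brings disagreement below $\gamma$ after $O(d\alpha^{-2}\gamma^{-4})$ examples, where $d$ is the VC dimension, and gave a lower bound of $\Omega(d\alpha^{-2}\ln(1/\gamma))$ for $d\ge1/\gamma$. We prove that $O(d(\alpha^{-2}+\alpha^{-1}\gamma^{-1})\ln(1/\gamma))$ examples suffice, which closes their gap up to a constant factor when $\alpha\le\gamma$. If the perturbation may depend on the sample size, we determine the sample complexity without that restriction: it is $d/\alpha^2+d/\gamma$, up to a factor subpolynomial in $1/\gamma$.

## 1 INTRODUCTION

A study published in 2018 gave 29 research teams one dataset and asked whether soccer referees show more red cards to dark-skinned players. Twenty teams found a significant effect and nine did not [12]. The teams had the same evidence but made different modeling choices.

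Haghtalab, Jackson and Procaccia [5, 6] give a learning-theoretic account of disagreement in the face of common evidence. In their *Objective Cost Model*, each agent draws examples from the same distribution and minimizes training error plus a complexity cost. Sampling noise then decides which aspects of the world each agent ignores. Their main theorem says that a slight, well-chosen bias in the distribution restores agreement. They leave open whether the amount of data needed grows polynomially or logarithmically as the tolerated disagreement shrinks. That is the question we study.

### 1.1 Our Models and Results

Let $d$ be the VC dimension, $\alpha$ the permitted $L_1$ change in the distribution, and $\gamma$ the tolerated disagreement. For constant failure probability and $d\ge1/\gamma$, the bounds are as follows. The theorems themselves cover every $d$ and track the failure probability.

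| Source | Number of examples |
|---|---|
| Upper bound [5, Theorem 4.3] | $O(d\alpha^{-2}\gamma^{-4})$ |
| Lower bound [5, Theorem 4.6] | $\Omega(d\alpha^{-2}\ln(1/\gamma))$ |
| Theorem 3.3, unknown sample size | $O(d(\alpha^{-2}+\alpha^{-1}\gamma^{-1})\ln(1/\gamma))$ |
| Theorem 4.1, known sample size | $\gamma^{-o(1)}\,d(\alpha^{-2}+\gamma^{-1})$ |
| Theorem 4.2, both models | $\Omega(d\alpha^{-2}\ln(1/\gamma)+d\gamma^{-1})$ |

The *Unknown Sample Size Model* of Section 3 is the setting of [5]: one perturbation must work for all sufficiently large training sets. For $\alpha\le\gamma$ we replace $\gamma^{-4}$ by $\ln(1/\gamma)$, which is optimal. For $\gamma<\alpha$ we still improve the bound polynomially, but a gap remains.

In the *Known Sample Size Model* of Section 4, the perturbation is designed for a given sample size. Here our bounds agree in all parameters up to a factor $\exp(O((\ln\ln(1/\gamma))^2))$.

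Both upper bounds preserve labels. They exclude certain instances in which being wrong on every input is nearly optimal. Some such exclusion is necessary, in [5] as well (Example 3.1).

### 1.2 Related Work

The closest work is [5] and its journal version [6], and we know of no later improvement of their bound. They raise the weight of all inputs on which a chosen hypothesis is correct by a common factor. A uniform tilt gives a margin of order $\alpha$, for which the standard fast rates [11] have order $d/(\alpha^2\gamma)$, up to logarithms. We avoid the factor $1/\gamma$ by choosing nonuniform weights together with the hypothesis they favor.

Choosing which hypothesis to favor recalls best-case teaching. Every finite class contains a hypothesis that is identified by $O(d^2)$ examples [10], and this is tight [1]. Our problem involves weights, approximate identification and an arbitrary cost function, and its answer is linear in $d$. Approximately replicable learning [9] also seeks agreement between independent runs. There the algorithm is designed and the distribution is unknown, whereas here the algorithm is fixed and the designer knows the instance.

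We borrow several ideas. Creating a well-separated minimum by a small linear perturbation is the theme of Stegall's variational principle [13]. Combining the minimax theorem with a Markov chain of deviations is inspired by Hart and Schmeidler [7]. We also use the rate–distortion function [3], chaining [4], and two standard devices: the symmetry between a parameter and a posterior sample, and exposing a point by rewarding squared distance. The main new ingredients are Lemmas 3.4 and 3.5 and the iteration in Section 4.1.

## 2 PRELIMINARIES

Throughout, $\alpha,\gamma\in(0,1]$ and $\delta\in(0,1/2]$. The letters $c,C$ denote positive universal constants that may change from line to line. We assume the customary measurability conditions, which hold in particular for countable classes.

### 2.1 Distributions and Distances

An *instance* consists of a class $\mathcal F$ of functions $\mathcal X\to\{-1,+1\}$ with VC dimension at most $d$, where $d\ge1$, a complexity function $\phi:\mathcal F\to[0,\infty)$, and a distribution $\mathcal D$ labeled by some $f^*\in\mathcal F$. Let $\mu$ be the marginal of $\mathcal D$ on $\mathcal X$. We write $\mu v=\int v\,d\mu$, and $\hat\mu_Sv$ for the average of $v$ over a sample $S$. The $L_1$ distance between distributions is twice their total variation distance.

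### 2.2 Hypotheses and Cost

We identify each hypothesis with the $\{0,1\}$-valued indicator of the set where it differs from $f^*$. This preserves VC dimension. For data labeled by $f^*$,
$$\mathrm{cost}_{\mathcal D}(f)=\mu f+\phi(f),\qquad \mathrm{cost}_S(f)=\hat\mu_Sf+\phi(f).$$
Let $\mathrm{OPT}=\inf_f\mathrm{cost}_{\mathcal D}(f)$. All distances between hypotheses refer to the disagreement $\Delta(f,g)=\mu|f-g|$.

A set is *$r$-separated* if its pairwise distances exceed $r$. An *$r$-cover* of $\mathcal A$ is a subset of $\mathcal A$ that has a member within $r$ of each $f\in\mathcal A$. A maximal $r$-separated subset is an $r$-cover.

### 2.3 Sample Complexity

We use the following facts about a $\{0,1\}$-valued class of VC dimension at most $d$.

- **(F1)** It induces at most $(en/d)^d$ patterns on $n\ge d$ inputs [2]. For $\rho\le1$, its $\rho$-separated subsets have size at most $\exp(Cd\ln(e/\rho))$ [8].
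- **(F2)** With $m\ge C(d+\tau)/\epsilon^2$ examples, all empirical means are within $\epsilon$ of their expectations with probability at least $1-e^{-\tau}$ [2].
- **(F3)** If all its members have mean at most $2\rho$, where $\rho\le1$, and $m\ge d\ln(e/\rho)/\rho$, then $\mathbb E\sup_v\hat\mu_Sv\le C\rho$. This is the integrated form of the relative deviation bound [2, Theorem 5.1].

We also need two general inequalities.

- **(F4)** (Talagrand [14, Theorem 1.4].) Let $X_i$ be finitely many independent variables, not necessarily identically distributed. For a class of functions with $|v|\le1$, put $Z=\sup_v\sum_iv(X_i)$ and $V=\mathbb E\sup_v\sum_iv(X_i)^2$. Then $\Pr[|Z-\mathbb EZ|>C(\sqrt{Vu}+u)]\le Ce^{-u}$ for all $u>0$.
- **(F5)** (Donsker–Varadhan.) For bounded $\Theta$, we have $\mathbb E_P\Theta\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\Theta$.

Mutual information, in nats, is denoted by $I$.

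## 3 THE UNKNOWN SAMPLE SIZE MODEL

### 3.1 Setup and Initial Observations

Let $\widetilde{\mathcal D}$ be realizable, with $\|\widetilde{\mathcal D}-\mathcal D\|_1\le\alpha$. We say that it *prevents polarization at sizes $(m_1,m_2)$* if, with probability at least $1-\delta$ over independent samples $S_i\sim\widetilde{\mathcal D}^{m_i}$, all choices of $f_i\in\operatorname{argmin}_f\mathrm{cost}_{S_i}(f)$ satisfy

1. $\Delta(f_1,f_2)\le\gamma$, and
2. $\mathrm{cost}_{\mathcal D}(f_i)\le\mathrm{OPT}+\alpha$ for $i=1,2$.

This is the guarantee of [5, Theorem 4.3], with $\alpha$ in place of $3\alpha$ in the second item.

**Example 3.1.** Let $\mathcal F=\{f^*,-f^*\}$, where $-f^*$ errs on every input, and let $\phi(f^*)=1$ and $\phi(-f^*)=0$. Any nearby realizable distribution is labeled by $f^*$. Both hypotheses then have cost 1 on every sample, so polarization cannot be prevented for $\gamma<1$.

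The construction in [5] implicitly rules this out, since it conditions on the set where a nearly optimal hypothesis is correct. We call an instance *degenerate* if $-f^*\in\mathcal F$ and
$$\mathrm{cost}_{\mathcal D}(-f^*)\le\min\{\mathrm{cost}_{\mathcal D}(f^*),\ \mathrm{OPT}+\alpha\}.$$
Degeneracy requires $\phi(f^*)\ge1+\phi(-f^*)$. It is therefore impossible if $\phi<1$ or if $\phi$ is invariant under negation.

Our first step lets us reweight inputs without having to renormalize. Put $a=\alpha/4$. Call $h:\mathcal X\to\mathbb R$ *admissible* if $\|h\|_\infty\le1/4$ and $\mu|h|\le a/8$. Choose $g_*$ that minimizes $(1-a)\mu f+\phi(f)$ over $\mathcal F\setminus\{-f^*\}$ to within $a/8$, and an input $x_0$ on which $g_*$ is correct. Let $\mathcal F_0$ be the set of hypotheses that are correct on $x_0$.

Define $\mathcal D_h$, labeled by $f^*$, to have density $1-a+h$ with respect to $\mu$, plus an atom of mass $a-\mu h$ at $x_0$. The density lies in $[1/2,5/4]$, and the mass of the atom lies in $[7a/8,9a/8]$.

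**Lemma 3.2.** *Suppose the instance is nondegenerate and $h$ is admissible. Then $\|\mathcal D_h-\mathcal D\|_1\le\alpha$. If $m\ge C(d+\tau)/\alpha^2$, then with probability at least $1-e^{-\tau}$ over $S\sim\mathcal D_h^m$, every minimizer of $\mathrm{cost}_S$ lies in $\mathcal F_0$ and has $\mathrm{cost}_{\mathcal D}$ at most $\mathrm{OPT}+\alpha$.*

*Proof.* The $L_1$ distance is at most $9a/4$, so costs under $\mathcal D$ and $\mathcal D_h$ differ by at most $9a/8$. By (F2), with the stated probability, costs under $S$ and $\mathcal D_h$ differ by at most $a/8$. Every minimizer then has $\mathrm{cost}_{\mathcal D}$ at most $\mathrm{OPT}+5a/2$.

By nondegeneracy, $-f^*$ either violates this bound or loses to $f^*$ on every sample. Any other $f\notin\mathcal F_0$ has
$$\mathrm{cost}_{\mathcal D_h}(f)-\mathrm{cost}_{\mathcal D_h}(g_*)\ge 7a/8-a/8-\mu|h|\ge5a/8,$$
so it loses to $g_*$ on $S$. ∎

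We call draws from the added atom *blanks*, and treat them as a separate input on which every member of $\mathcal F_0$ vanishes.

### 3.2 Introducing Bias with Nonuniform Weights

**Theorem 3.3 (Main).** *Let $\ell=\ln(e/\gamma)$. For every nondegenerate instance there are a distribution $\widetilde{\mathcal D}$ labeled by $f^*$ and*
$$m\in O\left(\frac{d\ell+\min\{d\ell,1/\gamma\}\ln(1/\delta)}{\alpha^2}+\frac{d\ell+\ln(1/\delta)}{\alpha\gamma}\right)$$
*such that $\widetilde{\mathcal D}$ prevents polarization at all sizes $m_1,m_2\ge m$.*

The idea is to find weights that leave some hypothesis with few essentially different competitors. If no such weights exist, the minimax theorem gives every hypothesis a random competitor that carries much information, yet rarely differs from it at any given input. Moving repeatedly from a hypothesis to its competitor produces a slow Markov chain. Because the chain is slow, its final state remembers each step, and the VC dimension limits how much that state can remember.

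To make this precise, fix a finite nonempty $K\subseteq\mathcal F$. In the next two lemmas we merge inputs that $K$ does not distinguish, so $\mathcal X$ is finite. Let $H(n)$ be the logarithm of the largest number of patterns that $K$ induces on $n$ inputs. For $\lambda>0$ and distributions $P,Q$ on $K$, define
$$\Gamma_{\lambda,Q}(f)=-\ln\mathbb E_{g\sim Q}\,e^{-\lambda\Delta(f,g)}\ge0,\qquad R_\lambda(P)=\min_Q\mathbb E_{f\sim P}\,\Gamma_{\lambda,Q}(f).$$
For any random pair $(f,f')$ in $K$ with $f\sim P$,
$$R_\lambda(P)\le I(f;f')+\lambda\,\mathbb E\Delta(f,f').\tag{1}$$
To see this, let $Q$ be the law of $f'$ and apply (F5) conditionally on $f$.

**Lemma 3.4.** *Let $f_0,\dots,f_T$ be a Markov chain on $K$ with $f_0$ fixed, and let $\kappa=1/(24T)$. Let $P_j$ be the law of $f_j$ given $f_{j-1}$, and put*
$$p_j(x)=\Pr[f_j(x)\ne f_{j-1}(x)\mid f_{j-1}],\qquad \xi(x)=\sum_{j=1}^T\mathbb E(p_j(x)-\kappa)_+.$$
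*There is a universal constant $C_1$ such that, for all positive integers $n,L$ and all $0<\lambda\le nL$,*
$$\sum_{j=1}^T\mathbb ER_\lambda(P_j)\le5LH(n)+5\lambda Te^{-L/72}+C_1\lambda\,\mu\xi.$$

*Proof.* For a fixed $j$, run $L$ conditionally independent continuations of the chain from $f_j$ to time $T$, ending at $F^1,\dots,F^L$. Let $Y^l$ consist of $n$ fresh inputs from $\mu$ together with their values under $F^l$. Put $Y=(Y^1,\dots,Y^L)$ and $I_j=I(f_j;Y\mid f_{j-1})$.

*Step 1: the total information is small.* Let $Y^\circ$ consist of $n$ fresh inputs with their values under $f_T$. Conditional independence and the Markov property give
$$I_j\le L\,I(f_j;Y^1\mid f_{j-1})=L\big(I(f_j;Y^\circ)-I(f_{j-1};Y^\circ)\big).$$
Summing over $j$,
$$\sum_jI_j\le L\,I(f_T;Y^\circ)\le LH(n).\tag{2}$$

*Step 2: $Y$ nearly determines $f_j$.* Draw $f'$ independently from the conditional law of $f_j$ given $(f_{j-1},Y)$. Let $v(x)$ be the fraction of indices $l$ with $F^l(x)\ne f_j(x)$, and put
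$$e_j=\mu\{x:f'(x)\ne f_j(x),\ v(x)>1/6\}.$$
Let $\mathrm{mis}(g)$ count the examples in $Y$ that disagree with $g$. The pairs $(f_j,Y)$ and $(f',Y)$ have the same law, so $\mathbb E[\mathrm{mis}(f_j)-\mathrm{mis}(f')]=0$.

Consider a reference experiment in which $f'$ is instead drawn from $P_j$, independently of everything else given $f_{j-1}$. The KL divergence of the true experiment from this one is $I_j$. In the reference experiment, the inputs remain i.i.d. after conditioning on all the hypotheses. Using $1+y\le e^y$, the conditional expectation of $2^{\mathrm{mis}(f_j)-\mathrm{mis}(f')}$ is at most
$$\exp\Big(nL\,\mu\big[\,|f'-f_j|\,\tfrac{3v-1}2\big]\Big)\le\exp\Big(nL\big[-\tfrac14\Delta(f_j,f')+\tfrac54e_j\big]\Big).$$
Apply (F5) to
$$\Theta=(\ln2)\big(\mathrm{mis}(f_j)-\mathrm{mis}(f')\big)+nL\big[\tfrac14\Delta(f_j,f')-\tfrac54e_j\big].$$
In the true experiment this gives $\mathbb E\Delta(f_j,f')\le4I_j/(nL)+5\,\mathbb Ee_j$. Since $I(f_j;f'\mid f_{j-1})\le I_j$, Equation (1) yields
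$$\mathbb ER_\lambda(P_j)\le5I_j+5\lambda\,\mathbb Ee_j.\tag{3}$$

*Step 3: the exceptional sets are small in total.* Fix $x$ and define
$$q_j=\min\Big\{1,\ \mathbb E\Big[\sum_{i>j}(p_i(x)-\kappa)_+\,\Big|\,f_j\Big]\Big\}.$$
This is a supermartingale in $[0,1]$ with $q_0\le\xi(x)$. A union bound gives $\Pr[f_T(x)\ne f_j(x)\mid f_j]\le1/24+q_j$. If $x$ is counted in $e_j$, one of the following occurs.

(a) $q_j\le1/24$ and $v(x)>1/6$. By Hoeffding's inequality, this has probability at most $e^{-L/72}$ for each $j$.

(b) $q_j-q_{j-1}>1/48$. The function $\chi(q)=2q-q^2$ is increasing on $[0,1]$, so expanding it at $q_{j-1}$ gives
$$\mathbb E\chi(q_j)\le\mathbb E\chi(q_{j-1})-\mathbb E(q_j-q_{j-1})^2.$$
Hence $\sum_j\mathbb E(q_j-q_{j-1})^2\le2\xi(x)$, and the probabilities of (b) sum to at most $2\cdot48^2\xi(x)$.

(c) $q_{j-1}>1/48$ and $f'(x)\ne f_j(x)$. The first event has probability at most $48\xi(x)$. Given $f_{j-1}$, both $f'$ and $f_j$ have law $P_j$, so the second has conditional probability at most $2\kappa+2(p_j(x)-\kappa)_+$. The probabilities of (c) therefore sum to at most $96\kappa T\xi(x)+2\xi(x)=6\xi(x)$.

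Integrating over $x$ gives $\sum_j\mathbb Ee_j\le Te^{-L/72}+C\mu\xi$. Together with (2) and (3), this proves the lemma. ∎

We next turn this bound into weights. Fix $G>0$, radii $r_0,\dots,r_s\in(0,1]$ with $s\ge1$ and $r_i\le r_{i-1}/2$, and numbers $k_1,\dots,k_s>0$. Here $G$ is a cost gap, and $k_i$ is the entropy we allow at radius $r_i$. Put
$$\ell_i=\ln\frac e{r_i},\qquad n_i=\Big\lceil\frac{k_i}{r_i\ell_i}\Big\rceil,\qquad W=1+\frac{\operatorname{diam}(K)}{r_0}+\sum_{i=1}^s\frac{\ell_iH(n_i)}{k_i}.$$

**Lemma 3.5.** *For every $\psi:K\to\mathbb R$ there are $g\in K$ and a function $h$ with $\|h\|_\infty\le CG/r_s$ and $\mu|h|\le CGW$ such that, for every $t\ge1$, the set*
$$K_t=\{f\in K:\psi(f)+\mu(hf)\le\psi(g)+\mu(hg)+tG\}$$
*has the following properties.*

1. *Its members are within $tr_0$ of $g$.*
2. *For $1\le i\le s$, its $tr_i$-separated subsets have size at most $e^{2tk_i}$.*

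*Proof.* For $1\le i\le s$ let $\omega_i=3G/k_i$, $\lambda_i=6k_i/r_i$ and $L_i=\lceil360\ell_i\rceil$, so that $\lambda_i\le n_iL_i$. Put
$$T=1+\Big\lceil15\sum_i\frac{L_iH(n_i)}{k_i}\Big\rceil,\qquad\kappa=\frac1{24T},\qquad b=C_1\sum_i\omega_i\lambda_i.$$
Then $T\le CW$ and $b\le CG/r_s$. Fix $g_0\in K$, let $\eta=3G/r_0$, and set $\psi'=\psi-\eta\Delta(\cdot,g_0)$. For $g\in K$ define
$$V(g)=\min_{w,Q_1,\dots,Q_s}\ \max_{f\in K}\Big[\sum_i\omega_i\Gamma_{\lambda_i,Q_i}(f)-\psi'(f)+\psi'(g)-\mu(w|f-g|)+\kappa\,\mu w\Big],$$
where $w$ ranges over functions $\mathcal X\to[0,b]$ and each $Q_i$ over distributions on $K$. The bracket is continuous and convex in $(w,Q_1,\dots,Q_s)$. By the minimax theorem,
$$V(g)=\max_P\Big[\sum_i\omega_iR_{\lambda_i}(P)-\mathbb E_P\psi'+\psi'(g)-b\,\mu(p-\kappa)_+\Big],$$
where $p(x)=\Pr_{f\sim P}[f(x)\ne g(x)]$.

Start a Markov chain at a minimizer $f_0$ of $\psi'$, and move from each $g$ according to a maximizing $P$. Sum the last identity over $T$ steps and take expectations. The $\psi'$ terms telescope to a nonpositive number. By Lemma 3.4 and the choice of $b$, the terms involving $\mu\xi$ cancel. This leaves
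$$\frac1T\sum_{j=1}^T\mathbb EV(f_{j-1})\le\frac{15G}T\sum_i\frac{L_iH(n_i)}{k_i}+90G\sum_i\frac{(r_i/e)^5}{r_i}\le2G.$$

Choose $g$ with $V(g)\le2G$, and corresponding $w,Q_1,\dots,Q_s$. Taking $f=g$ in the bracket shows that $\mu w\le48TG$. Thus
$$h=w(1-2g)+2\eta(g_0-g)$$
satisfies both norm bounds. We have $(1-2g)(f-g)=|f-g|$, and expanding squares gives
$$\Delta(f,g_0)-\Delta(g,g_0)+2\mu\big((g_0-g)(f-g)\big)=\Delta(f,g).$$
Consequently,
$$\begin{aligned}\psi(f)-\psi(g)+\mu(h(f-g))&=\psi'(f)-\psi'(g)+\mu(w|f-g|)+\eta\Delta(f,g)\\&\ge\sum_i\omega_i\Gamma_{\lambda_i,Q_i}(f)+\eta\Delta(f,g)-2G.\end{aligned}$$
For $f\in K_t$, each nonnegative term in the last line is at most $3tG$. So $\Delta(f,g)\le tr_0$ and $\Gamma_{\lambda_i,Q_i}(f)\le tk_i$.

To deduce the second property, let $y=e^{-tk_i}$, and let $\pi$ be the $Q_i$-mass within distance $tr_i/2$ of $f$. The bound on $\Gamma$ gives $y\le\pi+(1-\pi)y^3$, so
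$$1/\pi\le1+1/(y+y^2)\le1+y^{-2}/2.$$
The balls around the $N$ members of a $tr_i$-separated set are disjoint, so $N\le1+y^{-2}/2$. If $N\ge2$, then $N\le2(N-1)\le y^{-2}$. If $N\le1$, the claim is trivial. ∎

To pass from $K$ to a possibly infinite class, we group hypotheses into small clusters. Write $\mathbb E_h$ and $\Pr_h$ for sampling from $\mathcal D_h^m$.

**Lemma 3.6.** *Let $\mathcal C\subseteq\mathcal F_0$ be a nonempty set whose members are within $\rho\le1$ of $z\in\mathcal F_0$, and let $m\ge d\ln(e/\rho)/\rho$. Put $Z(S)=\inf_{f\in\mathcal C}\mathrm{cost}_S(f)-\hat\mu_Sz$. For admissible $h,\bar h$ and $u>0$:*

1. $|\mathbb E_hZ-\inf_{\mathcal C}\phi|\le C\rho$.
2. $|\mathbb E_hZ-\mathbb E_{\bar h}Z|\le C\rho\|h-\bar h\|_\infty$.
3. $\Pr_h\big[|Z-\mathbb E_hZ|>C(\sqrt{\rho u/m}+u/m)\big]\le Ce^{-u}$.

*Proof.* Let $U=\sup_{f\in\mathcal C}\hat\mu_S|f-z|$. By (F3), $\mathbb E_hU\le C\rho$. The first claim follows from $|Z-\inf_{\mathcal C}\phi|\le U$.

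For the second, let $b=\|h-\bar h\|_\infty$ and $\beta=a-\mu h$. Transform the examples of $S\sim\mathcal D_h^m$ independently. A nonblank $x$ becomes blank with probability $(h-\bar h)_+(x)/(1-a+h(x))\le2b$. A blank is replaced, with probability $\mu(\bar h-h)_+/\beta\le1$, by a draw with $\mu$-density proportional to $(\bar h-h)_+$. The result $S'$ has law $\mathcal D_{\bar h}^m$. If $\hat\beta$ is the fraction of blanks in $S$, then
$$\mathbb E[Z(S')\mid S]\le\inf_{f\in\mathcal C}\mathbb E[\hat\mu_{S'}(f-z)+\phi(f)\mid S]\le Z(S)+2bU+b\rho\hat\beta/\beta.$$
Take expectations, and then exchange the roles of $h$ and $\bar h$.

For the third claim, shift $\phi$ so that $\inf_{\mathcal C}\phi=0$, and discard hypotheses with $\phi>3$, which do not affect $Z$. Append $N\ge3m$ deterministic variables to the sample. Associate with $f$ the function equal to $z-f$ on inputs and to $-m\phi(f)/N$ on the appended variables. The supremum in (F4) is then $-mZ$, and $V\le m\mathbb E_hU+9m^2/N\le Cm\rho$ for large $N$. ∎

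The next lemma combines these pieces into one round of intervention. We use it once here and repeatedly in Section 4.

**Lemma 3.7.** *Keep the parameters of Lemma 3.5, and suppose that $K$ is a $\rho$-cover of $\mathcal A\subseteq\mathcal F_0$, with $\rho\le r_s$. Let $h$ be admissible, $\tau\ge1$ and $k_{s+1}\ge\ln|K|$. Put $u_i=k_i+\min\{1,k_i\}(\tau+i)$. Assume that, for a sufficiently small universal $c$,*
$$m\ge\frac{d\ln(e/\rho)}\rho\qquad\text{and}\qquad\sum_{i=1}^{s+1}\Big(\sqrt{\frac{r_{i-1}u_i}m}+\frac{u_i}m\Big)\le cG.\tag{4}$$
*Then there are a function $h'$ and a nonempty $\mathcal A'\subseteq\mathcal A$ with the following properties.*

1. *$\|h'\|_\infty\le CG/r_s$ and $\mu|h'|\le CGW$.*
2. *$\mathcal A'$ has diameter at most $Cr_0$ and a $Cr_1$-cover of size at most $e^{Ck_1}$.*
3. *If $h+h'$ is admissible, then with probability at least $1-Ce^{-\tau}$ over $S\sim\mathcal D_{h+h'}^m$, every $f\in\mathcal A$ with $\mathrm{cost}_S(f)\le\inf_{\mathcal A}\mathrm{cost}_S+G$ lies in $\mathcal A'$.*

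*If $\rho\le G$, one choice of $h'$ and $\mathcal A'$ works for all $m$ satisfying (4).*

*Proof.* Partition $\mathcal A$ into clusters $\mathcal C_z\ni z$, for $z\in K$, each within $\rho$ of its center. Let $\Psi_z=\inf_{\mathcal C_z}\mathrm{cost}_S$. If $\rho\le G$, put
$$\psi(z)=\mu((1-a+h)z)+\inf_{\mathcal C_z}\phi,$$
which does not depend on $m$. Otherwise put $\psi(z)=\mathbb E_h\Psi_z$. Lemma 3.5 supplies $g$, $h'$ and the sets $K_t$, and gives the first property.

Suppose $h+h'$ is admissible. Use the first claim of Lemma 3.6 when $\rho\le G$. Otherwise use the second, noting that $\rho\|h'\|_\infty\le CG$. In both cases, for a universal $C_2$,
$$|\mathbb E_{h+h'}\Psi_z-\psi(z)-\mu(h'z)|\le C_2G.\tag{5}$$

Let $X_z=\Psi_z-\mathbb E_{h+h'}\Psi_z$. Suppose $\Delta(z,z')\le r$ with $r\ge\rho$. The third claim of Lemma 3.6, together with (F4) for the single function $z-z'$, gives
$$\Pr\big[|X_z-X_{z'}|>C(\sqrt{ru/m}+u/m)\big]\le Ce^{-u}.\tag{6}$$

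Fix $t\in\{1,2,4,\dots\}$. Let $N_0=\{g\}$ and $N_{s+1}=K_t$. For $1\le i\le s$, let $N_i$ be a maximal $tr_i$-separated subset of $K_t$ containing $g$. For $1\le i\le s+1$, link each member of $N_i\setminus\{g\}$ to a nearest member of $N_{i-1}$. There are at most $e^{2tk_i}$ links at level $i$, each of length at most $tr_{i-1}$. If there are any, then $e^{2tk_i}\ge2$, so $tk_i>1/3$.

Apply (6) to each link with $u=3tk_i+\tau+i$, which is at most $3tu_i$ because $3t\min\{1,k_i\}\ge1$. Since $t$ ranges over powers of two, the total failure probability is at most
$$C\sum_i\ \sum_{t:\,tk_i>1/3}e^{-tk_i-\tau-i}\le Ce^{-\tau}.$$
Outside this event, summing along links and using (4) gives $|X_z-X_g|\le tG/4$ for all such $t$ and all $z\in K_t$.

Fix a power of two $t_0\ge8C_2+4$. If $t>t_0$ and $z\in K_t\setminus K_{t/2}$, then by (5),
$$\Psi_z-\Psi_g\ge tG/2-2C_2G-tG/4>G.$$
Hence $\mathcal A'=\bigcup_{z\in K_{t_0}}\mathcal C_z$ has the third property. The second follows from Lemma 3.5 at $t=t_0$, since $\rho\le r_1$. ∎

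*Proof of Theorem 3.3.* We apply Lemma 3.7 with $h=0$, $\mathcal A=\mathcal F_0$ and $\tau=\ln(C/\delta)$. For a small constant $c_1\le1/4$, set
$$s=\lceil\log_2(2/\alpha)\rceil,\qquad r_i=\gamma2^{-i},\qquad G=\rho=c_1\alpha\gamma,\qquad k_i=\gamma d\ell\,i^4\quad(1\le i\le s).$$
Then $\alpha\gamma/4\le r_s\le\alpha\gamma/2$. By (F1) there is a $\rho$-cover $K$ for which we may take $k_{s+1}=Cd\ln(e/\rho)$.

For $1\le i\le s$ we have $\ell\le\ell_i\le2i\ell$, so $n_i\le d2^ii^4$. By (F1), $H(n_i)\le Cdi$. Therefore
$$W\le1+\frac1\gamma+\frac C\gamma\sum_i\frac1{i^2}\le\frac C\gamma.$$
The lemma's bounds become $\|h'\|_\infty\le Cc_1$ and $\mu|h'|\le Cc_1\alpha$. Fix $c_1$ small enough that these make $h'$ admissible.

It remains to check (4). Let
$$u=\gamma d\ell+\min\{1,\gamma d\ell\}\tau,\qquad M=\frac u{\alpha^2\gamma}+\frac{d\ell+\tau}{\alpha\gamma}.$$
The quantity $M$ has the order stated in the theorem. For $i\le s$ we have $u_i\le2i^5u$ and $\alpha\le4\cdot2^{-i}$. Hence
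$$\sqrt{r_{i-1}u_i/M}\le2\alpha\gamma\sqrt{i^52^{-i}},\qquad u_i/M\le8\alpha\gamma\,i^52^{-i},$$
and both bounds sum to $O(\alpha\gamma)$.

For the last term, $s+1$ and $\ln(e/\rho)$ are both at most $C(\ell+\gamma/\alpha)$, because $\ln(1/\alpha)\le\ln(1/\gamma)+\gamma/\alpha$. So $u_{s+1}$ and $d\ln(e/\rho)$ are at most $C\alpha\gamma M$. Since $r_s\le\alpha\gamma$, both parts of (4) hold for all $m\ge CM$, as does the hypothesis of Lemma 3.2.

Take $\widetilde{\mathcal D}=\mathcal D_{h'}$, which does not depend on $m$ because $\rho\le G$. By Lemmas 3.2 and 3.7, with probability at least $1-\delta$, all minimizers of both agents have cost at most $\mathrm{OPT}+\alpha$ and lie in the same set $\mathcal A'$, of diameter at most $C\gamma$. Replacing $\gamma$ by $\gamma/C$ changes $M$ by a constant factor and completes the proof. ∎

## 4 THE KNOWN SAMPLE SIZE MODEL

The term $d/(\alpha\gamma)$ in Theorem 3.3 comes from overfitting within a cluster. An agent can gain about $d/m$ in this way, and we required that gain to be smaller than the cost gap $\alpha\gamma$. A designer who knows $m$ can instead include the expected gain in the cluster's cost. Since reweighting changes the gain, we proceed in rounds of decreasing strength.

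### 4.1 Introducing Bias in Rounds

**Theorem 4.1.** *Let $\ell=\ln(e/\gamma)$. For every nondegenerate instance and every*
$$m\ge e^{C\ln^2(2\ell)}\left(\frac{d+\min\{d,1/\gamma\}\ln(1/\delta)}{\alpha^2}+\frac{d+\ln(1/\delta)}\gamma\right),$$
*some distribution labeled by $f^*$ prevents polarization at sizes $(m,m)$.*

*Proof.* Let $J=\lceil\log_2(2\ell)\rceil$, $\theta=\max\{\gamma,1/d\}$ and $\tau=\ln(CJ/\delta)$. Let $B=C_3\ell$ for a large constant $C_3$. Put $\kappa_0=1$ and $\kappa_j=\min\{\gamma/\alpha,\ \theta^{1-2^{-j}}\}$ for $j\ge1$. For $0\le j\le J$, define
$$\rho_j=\gamma B^{j-J-1},\qquad G_j=\alpha\kappa_jB^{-3j-J}.$$
The $\kappa_j$ are nonincreasing and lie in $[\gamma,1]$, and $\kappa_J\le2\theta$. Also
$$\ln(e/\rho_0)=\ell+(J+1)\ln B\le C\ell(1+\ln C_3).$$
By choosing $C_3$ large, we can thus make $\ln(e/\rho_0)/B$ smaller than any required constant. It suffices to treat
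$$m\ge B^{8J+4}M,\qquad\text{where}\quad M=\frac{d+\tau/\theta}{\alpha^2}+\frac{d+\tau}\gamma.$$

*The construction.* We build functions $h_1,\dots,h_J$ and sets $\mathcal F_0=\mathcal A_0\supseteq\dots\supseteq\mathcal A_J$. For $j\ge1$, the set $\mathcal A_j$ will have diameter at most $\kappa_j/4$ and a $\rho_j$-cover of size at most $e^{\kappa_jd/4}$, and we will have
$$\|h_j\|_\infty\le B^{-j},\qquad\mu|h_j|\le G_{j-1}/B.\tag{7}$$
These bounds make every partial sum $h^{(j)}=h_1+\dots+h_j$ admissible. To begin, $h^{(0)}=0$, and by (F1) the set $\mathcal A_0$ has a $\rho_0$-cover of size at most $e^{Bd}$.

In round $j$, apply Lemma 3.7 to $h^{(j-1)}$, $\mathcal A_{j-1}$ and its cover. Take $s=1$, $\rho=\rho_{j-1}$, $G=G_j$, and
$$r_0=c_2\kappa_j,\qquad r_1=c_2\rho_j,\qquad k_1=c_2\kappa_jd,\qquad k_2=B\kappa_{j-1}d.$$
Call the outputs $h_j$ and $\mathcal A_j$. The constant $c_2$, chosen before $C_3$, is small enough that $\mathcal A_j$ has the promised diameter and cover. For large $C_3$ we have $\rho\le r_1\le r_0/2$.

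Since $H(n_1)\le k_2$ and $\ell_1\le\ln(e/\rho_0)$, the lemma gives
$$\mu|h_j|\le CG_jW\le B^2G_j\kappa_{j-1}/\kappa_j=G_{j-1}/B.$$
Since $\alpha\kappa_j\le\gamma$, it also gives $\|h_j\|_\infty\le CB^{1-4j}\le B^{-j}$. So (7) holds.

*The sample size.* We verify (4) in round $j$. For $\kappa\ge\gamma$ we have $\min\{1,\kappa d\}\le\kappa/\theta$. Hence
$$u_1\le2\alpha^2\kappa_jM,\qquad u_2\le3B\zeta M,\qquad\text{where }\zeta=\min\{\alpha^2\kappa_{j-1},\gamma\}.$$
From $\gamma\kappa_{j-1}\le\theta^{2(1-2^{-j})}$ we get $\zeta\le\sqrt{\gamma\zeta}\le\alpha\kappa_j$. As $r_0\le\kappa_j$ and $r_1\le\gamma$, the sum in (4) is at most
$$CB\alpha\kappa_j\sqrt{M/m}\le C\alpha\kappa_jB^{-4J-1}\le cG_j.$$
The other part of (4) holds because $m\ge B^{J+2}d/\gamma$.

*Later rounds preserve earlier ones.* Let $\widetilde{\mathcal D}=\mathcal D_{h^{(J)}}$ and $S\sim\widetilde{\mathcal D}^m$. By (7), the total variation distance between $\widetilde{\mathcal D}$ and $\mathcal D_{h^{(j)}}$ is at most $2G_j/B$. Couple $S$ with $S^{(j)}\sim\mathcal D_{h^{(j)}}^m$ so that each position differs, independently, with at most this probability.

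Since $\alpha\kappa_j\ge\min\{\gamma,\alpha\theta\}$, we have $\alpha\kappa_jM\ge\tau$, and so $G_jm\ge B\tau$. By the Chernoff bound, the two samples differ in at most $G_jm/2$ positions, except with probability $e^{-\tau}$. In that case all their empirical costs differ by at most $G_j/2$.

With probability at least $1-\delta/2$, these events, the events of Lemma 3.7 for all $S^{(j)}$, and the event of Lemma 3.2 for $S$ hold together. Any minimizer $f$ of $\mathrm{cost}_S$ then satisfies the cost guarantee and lies in $\mathcal A_0$. If it lies in $\mathcal A_{j-1}$, it minimizes $\mathrm{cost}_{S^{(j)}}$ over that set to within $G_j$, so it lies in $\mathcal A_j$. By induction, $f\in\mathcal A_J$.

Finally, $\operatorname{diam}(\mathcal A_J)\le\gamma$. If $\theta=\gamma$, this follows from $\kappa_J\le2\gamma$. If $\theta=1/d$, the $\rho_J$-cover of $\mathcal A_J$ has size at most $e^{1/2}<2$, so the diameter is at most $2\rho_J\le\gamma$. A union bound over the two agents completes the proof. ∎

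### 4.2 Lower Bound

The following bound applies even when the sample size is known. For $d\ge1/\gamma$, its term $d\ln(1/\gamma)/\alpha^2$ is due to [5, Theorem 4.6]. We adapt that construction to track $\delta$ and small $d$, and add the classical missing-points argument for consistent learners.

**Theorem 4.2.** *Let $\alpha,\delta\le1/8$, $\gamma\le1/512$ and $n=\min\{d,\lfloor1/(2\gamma)\rfloor\}$. Suppose that polarization can be prevented at sizes $(m,m)$ in every nondegenerate instance of VC dimension at most $d$. Then*
$$m\in\Omega\left(\frac{d\ln(en)+n\ln(1/\delta)}{\alpha^2}+\frac{d+\ln(1/\delta)}\gamma\right).$$

This matches Theorem 4.1 up to the factor $e^{C\ln^2(2\ell)}$. When in addition $\alpha\le\gamma$ and $d\ge1/\gamma$, it matches Theorem 3.3 up to a constant, and the sample complexity in both models is
$$\Theta\left(\frac{d\ln(1/\gamma)}{\alpha^2}+\frac{\ln(1/\delta)}{\alpha^2\gamma}\right).$$

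*Proof.* We use two constructions. In both, $\phi(f^*)=2$, every other hypothesis has complexity 0 and error at least $1/2$, and $-f^*\notin\mathcal F$. Thus the instances are nondegenerate, $f^*$ is never chosen, and every realizable $\widetilde{\mathcal D}$ within $\alpha$ of $\mathcal D$ is labeled by $f^*$.

*First construction.* Let $\mu$ be uniform on $p\le d$ disjoint pairs of inputs. Besides $f^*$, include every hypothesis that errs on exactly one input of each pair. No pair is shattered, so the VC dimension is at most $p$. A minimizer is correct on the more frequent input of each pair, and we break ties by fair coins.

Condition on $S_1$, on $f_1$, and on the number of examples of $S_2$ in each pair. The choices of $f_2$ in different pairs are then independent. By Markov's inequality, at least $p/4$ pairs have both an $L_1$ change of at most $2\alpha/p$ and a number of examples $N\le4m/p$. Within such a pair, the conditional probabilities are $(1\pm\epsilon)/2$ with $0\le\epsilon\le4\alpha\le1/2$.

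Let $P$ be the law of these $N$ examples, and let $Q$ be their law with the two inputs exchanged. The less likely choice has probability
$$\frac12\sum\min\{P,Q\}\ge\frac14\Big(\sum\sqrt{PQ}\Big)^2=\frac14(1-\epsilon^2)^N\ge q:=\frac14e^{-128\alpha^2m/p},$$
where the first inequality is Cauchy–Schwarz. So $p\,\Delta(f_1,f_2)$ stochastically dominates a binomial variable with parameters $\lceil p/4\rceil$ and $q$.

Take $p=n$. A single differing pair gives disagreement above $\gamma$, so we need $q\le\delta$. Hence $m\ge cn\ln(1/\delta)/\alpha^2$.

Now take $p=d$. If $q\ge32/n$, the binomial has mean at least $\max\{8,16\gamma d\}$. By the Chernoff bound, it exceeds half its mean with probability at least $1-1/e>\delta$. So we need $q<32/n$, that is, $128\alpha^2m>d\ln(n/128)$. For $n\ge256$ this gives $m\ge cd\ln(en)/\alpha^2$. For $n<256$ we have $n=d$, and the same bound follows from the preceding paragraph.

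*Second construction.* Take one heavy input of mass $1/2$, and $N=d\lfloor1/(4\gamma)\rfloor$ light inputs of mass $1/(2N)$ each. Besides $f^*$, include every hypothesis that errs on the heavy input and on at most $d$ light inputs. A shattered set cannot contain both the heavy input and a light one, so the VC dimension is $d$.

The hypothesis that errs only on the heavy input is always a minimizer. If $S_2$ misses $d$ light inputs, it has another minimizer at distance $d/(2N)>\gamma$ from this one. That is certain when $m\le N-d$, so $m\ge cd/\gamma$. Moreover, the $d$ light inputs of least $\widetilde{\mathcal D}$-mass are all missed with probability at least $(1-d/N)^m\ge e^{-16\gamma m}$. Hence $m\ge\ln(1/\delta)/(16\gamma)$. ∎

## 5 DISCUSSION

For mild interventions, with $\alpha\le\gamma$, the lower bound of Haghtalab, Jackson and Procaccia is the correct one. At constant confidence, agreement costs only a factor $\ln(1/\gamma)$ more data than estimating all errors to accuracy $\alpha$. Logarithmic dependence cannot persist as $\gamma\to0$ with $\alpha$ fixed, because of the term $d/\gamma$. Our proof of that term uses ties, which count because the guarantee, as in [5], covers all cost minimizers.

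We have not determined the sample complexity of the Unknown Sample Size Model when $\gamma<\alpha$. In particular, we do not know whether the term $d/(\alpha\gamma)$ is needed there. We also do not know whether the subpolynomial factor in Theorem 4.1 can be reduced to a logarithm. Finally, our weights are obtained by solving convex programs over a cover of the class, which may be exponentially large. The question raised in [5] of finding the intervention efficiently remains open.

## REFERENCES

[1] F. Benevides, A. da Cunha, A. Ibiapina, and R. Fernandes Moura. 2026. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318.

[2] S. Boucheron, O. Bousquet, and G. Lugosi. 2005. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

[3] T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.

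[4] R. M. Dudley. 1967. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1, 290–330.

[5] N. Haghtalab, M. O. Jackson, and A. D. Procaccia. Polarization through the lens of learning theory. Manuscript.

[6] N. Haghtalab, M. O. Jackson, and A. D. Procaccia. 2021. Belief polarization in a complex world: A learning theory perspective. *Proceedings of the National Academy of Sciences* 118(19).

[7] S. Hart and D. Schmeidler. 1989. Existence of correlated equilibria. *Mathematics of Operations Research* 14, 18–25.

[8] D. Haussler. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69, 217–232.

[9] M. Hopkins, R. Impagliazzo, and C. Ye. 2025. Approximate replicability in learning. arXiv:2510.20200.

[10] L. Hu, R. Wu, T. Li, and L. Wang. 2017. Quadratic upper bound for recursive teaching dimension of finite VC classes. In *Proceedings of the 30th Conference on Learning Theory (COLT)*.

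[11] P. Massart and É. Nédélec. 2006. Risk bounds for statistical learning. *Annals of Statistics* 34, 2326–2366.

[12] R. Silberzahn et al. 2018. Many analysts, one data set: Making transparent how variations in analytic choices affect results. *Advances in Methods and Practices in Psychological Science* 1, 337–356.

[13] C. Stegall. 1978. Optimization of functions on certain subsets of Banach spaces. *Mathematische Annalen* 236, 171–176.

[14] M. Talagrand. 1996. New concentration inequalities in product spaces. *Inventiones Mathematicae* 126, 505–563.
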